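# On Conditional Bias and Monotone Densities in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewards gathered by a bandit algorithm give biased estimates of the arms, and reporting the estimates only on a data-dependent event can reverse the direction of the bias. Shin, Rinaldo and Ramdas (2020) determined this direction for every monotone function of the rewards, under a monotonicity condition on the experiment. We give a simpler proof of their theorem in its full generality. Tonelli's theorem shows that the conditional expectation of the empirical distribution of an arm has an explicit density with respect to the true distribution. Their condition makes this density monotone, so it crosses the level one at most once, and the theorem follows. The proof needs no resampled data, no truncation in time and no passage from distribution functions to general functions. It also strengthens the conclusion from stochastic order to likelihood ratio order.

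## 1. Introduction

When the data decide how many observations are taken and which results are reported, an average of independent observations need not be centered at their common mean. The stochastic multi-armed bandit (MAB) of Robbins (1952) is the standard model for this effect. Past rewards may determine which arm is drawn, when the experiment ends, and whether a given arm is analyzed at all.

The direction of the bias has been established in increasing generality. Starr and Woodroofe (1968) treated a single sample mean stopped at a boundary, and Nie et al. (2018) treated adaptive sampling up to a fixed time. Shin et al. (2019) covered both by one monotonicity condition, which also allows the arm to be chosen adaptively. Shin et al. (2020) then extended the result to arbitrary conditioning events and to all monotone functions of the rewards. Complementary work gives a covariance formula for the bias (Bowden and Trippa, 2017) and its asymptotic size under index algorithms (Wang et al., 2026).

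Our subject is the theorem of Shin et al. (2020). Their proof already simplifies that of Shin et al. (2019), and it is the simplest earlier proof known to us. It bounds the contribution of each draw at each time by a resampling argument, sums these bounds to control the empirical cumulative distribution function (CDF), and then transfers the result to other functions. We instead compute the expected empirical distribution exactly.

A small example shows what to expect. Draw $X_1\sim P$. Stop if $X_1\ge u$, and otherwise take one more draw. Let $q=\mathbb P(X_1<u)\in(0,1)$. On average, the empirical distribution equals $P$ reweighted by
$$
\frac{1+q+\mathbf 1(x\ge u)}{2}.
$$
Given that the second draw was taken, it equals on average $P$ reweighted by
$$
\frac12+\frac{\mathbf 1(x<u)}{2q}.
$$
The first factor increases in $x$, so the marginal bias is upward. The second decreases, so the conditional bias is downward. The general theorem holds for the same reason.

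Our contributions are these:

- We give an exact density for the conditional expectation of the empirical distribution, valid for any sampling rule, stopping time and conditioning event (Proposition 2).
- We deduce the theorem of Shin et al. (2020), stated here as Theorem 1, from one pointwise inequality. Infinite stopping times, unbounded functions and distributions with atoms are all covered.
- With the same argument we remove an integrability hypothesis (Corollary 3) and show that the direction of the bias persists within every set of reward values (Corollary 4).

Section 2 sets up the model. Section 3 states the theorem and the density formula and compares the two proofs. Section 4 gives applications, and Section 5 concludes. The proofs are in the Appendix, where Section A.1 contains the entire proof of Theorem 1.

## 2. The Bandit Model

We use the model of Shin et al. (2020), with $K$ arms whose rewards have distributions $P_1,\dots,P_K$ on $\mathbb R$. All functions are measurable, and "increasing" and "decreasing" are meant in the weak sense.

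### 2.1. Sampling, Stopping and Conditioning

Let $A_t$ be the arm drawn at time $t$, let $Y_t$ be its reward, and let $W_0,W_1,\dots$ be the external randomness. The history
$$
\mathcal D_t=(W_0,A_1,Y_1,W_1,\dots,A_t,Y_t,W_t)
$$
generates the natural filtration $\{\mathcal F_t\}$. An experiment has three components.

- **Sampling:** $A_t$ is a function of $\mathcal D_{t-1}$. The number of draws from arm $k$ by time $t$ is $N_k(t)=\sum_{s\le t}\mathbf 1(A_s=k)$.
- **Stopping:** $\mathcal T$ is a possibly infinite stopping time of $\{\mathcal F_t\}$. Thus $\mathbf 1(\mathcal T\ge t)$ is also a function of $\mathcal D_{t-1}$.
- **Conditioning:** $C\in\mathcal F_{\mathcal T}$ is an event with $\mathbb P(C)>0$, such as the event that a given arm is declared the best. Taking $C$ to be the whole space gives the marginal bias.

### 2.2. The Table of Rewards

All rewards are generated in advance. The entries $X^*_{i,k}\sim P_k$, for $i\ge1$ and $1\le k\le K$, are independent of each other and of $\{W_t\}$, and the $i$-th draw from arm $k$ returns $X^*_{i,k}$. The *table* $\mathcal D^*_\infty$ consists of these entries together with $\{W_t\}$. It determines the whole experiment.

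Fix an arm $k$ and abbreviate
$$
X_i:=X^*_{i,k},\qquad N:=N_k(\mathcal T).
$$
We assume $N\ge1$ throughout and set $1/\infty=0$. For a $P_k$-integrable function $f$, define
$$
E_kf:=\int f\,\mathrm dP_k,\qquad
\widehat E_{k,\mathcal T}f:=\lim_{t\to\infty}\frac1{N_k(\mathcal T\wedge t)}\sum_{i=1}^{N_k(\mathcal T\wedge t)}f(X_i).
$$
On $\{N<\infty\}$ the limit is the average of $f(X_1),\dots,f(X_N)$. On $\{N=\infty\}$ it equals $E_kf$ almost surely, by the strong law of large numbers for the i.i.d. sequence $f(X_i)$. The choice $f=\mathbf 1(\cdot\le y)$ gives the true CDF $F_k(y)$ and the empirical CDF $\widehat F_{k,\mathcal T}(y)$.

## 3. Monotone Densities and the Sign of the Bias

The following condition is the hypothesis of Shin et al. (2020).

**Definition 1.** The experiment is *decreasing* (respectively, *increasing*) for arm $k$ if, for every $i$, the ratio $\mathbf 1(C)/N$ is decreasing (respectively, increasing) in $X_i$ when the rest of the table is held fixed.

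### 3.1. The Conditional Bias Theorem

**Theorem 1** (Theorem 2 in Shin et al., 2020). *Let $f:\mathbb R\to\mathbb R$ be any increasing function with $E_k|f|<\infty$ and $\mathbb E[\widehat E_{k,\mathcal T}|f|\mid C]<\infty$. If the experiment is decreasing for arm $k$, then*
$$
\mathbb E\big[\widehat E_{k,\mathcal T}f\mid C\big]\le E_kf
\quad\text{and}\quad
\mathbb E\big[\widehat F_{k,\mathcal T}(y)\mid C\big]\ge F_k(y)\ \text{ for all }y\in\mathbb R. \tag{1}
$$
*If it is increasing for arm $k$, then*
$$
\mathbb E\big[\widehat E_{k,\mathcal T}f\mid C\big]\ge E_kf
\quad\text{and}\quad
\mathbb E\big[\widehat F_{k,\mathcal T}(y)\mid C\big]\le F_k(y)\ \text{ for all }y\in\mathbb R. \tag{2}
$$

The published proof has four stages:

1. The error of the empirical CDF is decomposed by the time $t$, and each term is decomposed again by the draw number $i$.
2. The sign of each term is found by symmetrizing with a second table, in which $X_i$ is replaced by an independent copy.
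3. The terms are summed up to a finite time, and the truncation is removed by dominated convergence. The strong law covers $\{N=\infty\}$.
4. The CDF inequality is transferred to $f$ by a tail-integral formula and a generalized inverse of $f$.

### 3.2. The Density of the Expected Empirical Distribution

Let
$$
w_i:=\frac{\mathbf 1(C)}{N}\,\mathbf 1(i\le N)
$$
be the weight that the reported average gives to $X_i$. Let $w_i(x)$ be the value of $w_i$ when the entry $X_i$ is overwritten by the number $x$. Define
$$
g(x):=\frac1{\mathbb P(C)}\Big(\mathbb P(C,\,N=\infty)+\sum_{i\ge1}\mathbb E[w_i(x)]\Big)\in[0,\infty]. \tag{3}
$$

**Proposition 2.** *For every experiment, $g$ is a probability density with respect to $P_k$, and*
$$
\mathbb E\big[\widehat E_{k,\mathcal T}f\mid C\big]=\int fg\,\mathrm dP_k \tag{4}
$$
*for all $f\ge0$ with $E_kf<\infty$. If the experiment is decreasing (respectively, increasing) for arm $k$, then $g$ is decreasing (respectively, increasing).*

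Theorem 1 follows because a decreasing density is above one on the left and below one on the right. For increasing $f$ this gives a constant $a$ with $(f-a)(g-1)\le0$ almost everywhere, and integrating yields (1). Thus one identity and one pointwise inequality replace the four stages above, and the CDF is just one choice of $f$. Appendix A.1 gives the details.

The individual tools are known. From Shin et al. (2019, 2020) we keep the table, the use of the strong law, and the observation that an entry cannot affect whether it is read. Expanding a stopped sum with the indicators $\mathbf 1(i\le N)$ is the textbook route to Wald's identity. Overwriting one coordinate by a constant is familiar from leave-one-out proofs in multiple testing. The view of selection as a reweighting of the true distribution underlies the theory of weighted distributions (Patil and Rao, 1978). The crossing argument is the classical proof that a monotone likelihood ratio orders expectations (Lehmann and Romano, 2005, Lemma 3.4.2), and we include it in full. What we have not found in earlier work is the density (3) and the observation that Definition 1 makes it monotone.

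## 4. Applications

### 4.1. A Two-Stage Sequential Test

Return to the example of Section 1. Assume that $P$ has a finite mean $\mu$, and let $\delta=\mathbb E[(X_1-\mu)\mathbf 1(X_1\ge u)]$, which is positive. Only $w_1$ and $w_2$ can be nonzero, and (3) and (4) give the following.

| Event $C$ | $\mathbb E[w_1(x)]$ | $\mathbb E[w_2(x)]$ | $g(x)$ | Bias of the sample mean |
|---|---|---|---|---|
| whole space | $\frac{1+\mathbf 1(x\ge u)}2$ | $\frac q2$ | $\frac{1+q+\mathbf 1(x\ge u)}2$ | $\frac\delta2$ |
| $\{\mathcal T=1\}$ | $\mathbf 1(x\ge u)$ | $0$ | $\frac{\mathbf 1(x\ge u)}{1-q}$ | $\frac\delta{1-q}$ |
| $\{\mathcal T=2\}$ | $\frac{\mathbf 1(x<u)}2$ | $\frac q2$ | $\frac12+\frac{\mathbf 1(x<u)}{2q}$ | $-\frac\delta{2q}$ |

### 4.2. The Sign of the Bias Under a First Moment

Theorem 1 assumes that $\widehat E_{k,\mathcal T}|f|$ is integrable given $C$, which is a property of the algorithm as well as of the arm. The pointwise inequality does not use this assumption.

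**Corollary 3.** *Theorem 1 holds for every increasing $f$ with $E_k|f|<\infty$. The expectation $\mathbb E[\widehat E_{k,\mathcal T}f\mid C]$ exists in $[-\infty,\infty)$ in the decreasing case and in $(-\infty,\infty]$ in the increasing case.*

For the sample mean, a finite mean is therefore enough. Shin et al. (2019, Theorem 7 and Remark 1) also assumed either $\mathbb E[N]<\infty$ or a finite moment of order greater than two. The corollary can be extracted from the CDF inequalities as well, but here it needs only one further line.

### 4.3. Likelihood Ratio Order

Write $\mathrm dQ=g\,\mathrm dP_k$ for the conditional expectation of the empirical distribution. The two forms of Theorem 1, for all increasing $f$ and for all $y$, are the two standard equivalent descriptions of the stochastic order between $Q$ and $P_k$. Monotonicity of $g$ is the strictly stronger likelihood ratio order (Shaked and Shanthikumar, 2007, Sections 1.A and 1.C). Unlike the stochastic order, it survives restriction to any set of reward values.

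**Corollary 4.** *Let $B$ be a Borel set with $Q(B)>0$, and let $f$ be bounded and increasing. If the experiment is decreasing for arm $k$, then*
$$
\frac{\mathbb E[\widehat E_{k,\mathcal T}(f\mathbf 1_B)\mid C]}{\mathbb E[\widehat E_{k,\mathcal T}\mathbf 1_B\mid C]}\le\frac{E_k(f\mathbf 1_B)}{P_k(B)}. \tag{5}
$$
*If it is increasing for arm $k$, the inequality is reversed.*

Both corollaries are proved in Appendix A.2.

**Remark 5.** Every bounded monotone probability density $h$ with respect to $P_k$ arises from an experiment satisfying Definition 1. Suppose $h\le b$. Draw once from arm $k$ and stop, let $W_0$ be uniform on $(0,1)$, and take $C=\{bW_0\le h(X_1)\}$. Then $\mathbf 1(C)/N$ is monotone in $X_1$, $\mathbb P(C)=1/b$ and $\mathbb E[w_1(x)]=h(x)/b$. Hence $g=h$.

## 5. Summary

Adaptive sampling, stopping and conditioning act on the expected empirical distribution of an arm through a single density. The condition of Shin et al. (2020) makes this density monotone, and their theorem is the resulting comparison of expectations. Two questions are not settled here.

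- Formula (4) concerns linear functionals of the empirical distribution. It does not give the bias of the sample variance or of sample quantiles, which Shin et al. (2020) posed as an open problem.
- Remark 5 realizes all bounded monotone densities. We have not determined which unbounded ones can occur.

---

# Supplementary Material

## A. Proofs

### A.1. Proofs of Proposition 2 and Theorem 1

The only outside results used are Tonelli's theorem and the strong law of large numbers.

**Proof of Proposition 2.** Let $f\ge0$ with $E_kf<\infty$. By the description of $\widehat E_{k,\mathcal T}f$ in Section 2.2, almost surely
$$
\mathbf 1(C)\,\widehat E_{k,\mathcal T}f=\mathbf 1(C,\,N=\infty)\,E_kf+\sum_{i\ge1}w_if(X_i).
$$
Since $X_i\sim P_k$ is independent of the rest of the table,
$$
\mathbb E[w_if(X_i)]=\int f(x)\,\mathbb E[w_i(x)]\,\mathrm dP_k(x).
$$
All terms are nonnegative, so Tonelli's theorem lets us sum over $i$, and dividing by $\mathbb P(C)$ gives (4). The choice $f=1$ gives $\int g\,\mathrm dP_k=1$.

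Next, changing $X_i$ does not change $\mathbf 1(i\le N)$. Indeed, suppose that a run makes its $i$-th draw from arm $k$ at a time $t\le\mathcal T$. It has not read $X_i$ before time $t$, so every other value of $X_i$ produces the same history $\mathcal D_{t-1}$. Since $\mathcal D_{t-1}$ determines $A_t$ and $\mathbf 1(\mathcal T\ge t)$, that draw is still made.

Hence $w_i(x)$ is monotone in $x$ in the same direction as $\mathbf 1(C)/N$. By (3), so is $g$. ∎

**Proof of Theorem 1.** By the integrability hypotheses, we may apply (4) to $f^+$ and $f^-$ and subtract, so (4) holds for $f$. If $g=1$ $P_k$-almost everywhere, the bias is zero. Otherwise both $\{g>1\}$ and $\{g<1\}$ are nonempty, because $\int g\,\mathrm dP_k=1$.

In the decreasing case, $\{g>1\}$ lies to the left of $\{g<1\}$. So no value of $f$ on the first set exceeds any value of $f$ on the second. Therefore $a:=\sup\{f(x):g(x)>1\}$ is finite, and
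$$
(f-a)(g-1)\le0\qquad P_k\text{-almost everywhere}. \tag{6}
$$
Since $\int(g-1)\,\mathrm dP_k=0$, we obtain
$$
\mathbb E\big[\widehat E_{k,\mathcal T}f\mid C\big]-E_kf=\int(f-a)(g-1)\,\mathrm dP_k\le0.
$$
In the increasing case the two sets exchange sides, and the same argument applies to $-f$. The CDF inequalities are the special case $f=-\mathbf 1(\cdot\le y)$. ∎

**Remark 6.** The proof also covers weaker readings of Definition 1. If the algorithm is defined only for rewards in a Borel set of full $P_k$-measure, such as $\{0,1\}$, let $x$ range over that set. If monotonicity holds only within a set of tables of probability one, then Tonelli's theorem shows that $g(x)$ and $g(x')$ are correctly ordered for $P_k\otimes P_k$-almost every pair $(x,x')$. Inequality (6) then holds with $a$ taken to be the essential supremum.

### A.2. Proofs of Corollaries 3 and 4

**Proof of Corollary 3.** If $g=1$ almost everywhere, apply (4) to $f^+$ and $f^-$. Otherwise consider the decreasing case. Inequality (6) reads
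$$
fg\le f+a(g-1),
$$
and its right side is integrable with integral $E_kf$. Hence $\int f^+g\,\mathrm dP_k<\infty$, so the identities (4) for $f^+$ and $f^-$ can still be subtracted. This gives
$$
\mathbb E\big[\widehat E_{k,\mathcal T}f\mid C\big]=\int fg\,\mathrm dP_k\in[-\infty,E_kf].
$$
In the increasing case, argue with $-f$. ∎

**Proof of Corollary 4.** Since $Q(B)>0$, we have $P_k(B)>0$. The function $g_B:=g\,P_k(B)/Q(B)$ is a probability density with respect to $P_k(\cdot\mid B)$, and it is monotone in the same direction as $g$. By (4), the two sides of (5) are the integrals of $fg_B$ and of $f$ with respect to $P_k(\cdot\mid B)$. The crossing argument (6), applied to this density and this measure, gives the claim. ∎
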